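# Problem-Dependent Dynamic Regret under Unknown Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization against an arbitrary comparator sequence of path-length $P_T$. Two improvements on the worst-case rate $\sqrt{T(1+P_T)}$ are known. Smoothness replaces $T$ by $E_T$, the smaller of the gradient variation and the cumulative loss of the comparators. Curvature, when the learner knows it, improves the rate to $T^{1/3}P_T^{2/3}$. We obtain both improvements together, without knowing the curvature. A single efficient algorithm, using one gradient per round, has dynamic regret $O(d\log(2+E_T)+d^{1/3}E_T^{1/3}P_T^{2/3}+P_T)$ on smooth exp-concave losses. It satisfies the same bound with $d$ replaced by $1$ on strongly convex losses, and keeps the known problem-dependent bound on convex losses. Lower bounds show that all three rates are optimal up to constant factors when $1+P_T\lesssim E_T$. The results follow from a new second-order regret inequality for linear losses and moving comparators. They extend to every time interval, so the curvature may itself change over time.

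## 1 Introduction

In online convex optimization, a learner picks $x_t$ from a compact convex set $\mathcal X\subset\mathbb R^d$ in each round, and then pays $f_t(x_t)$ for a convex function $f_t$ chosen by the environment. When the environment drifts, a fixed decision is a weak benchmark. The *dynamic regret* (Zinkevich, 2003) instead compares the learner with any sequence $u_1,\dots,u_T\in\mathcal X$, whose complexity is measured by its path-length:

$$\mathrm{Reg}_T=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u_t),\qquad P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|.$$

For convex losses the minimax rate is $\sqrt{T(1+P_T)}$ (Zhang et al., 2018). Zhao et al. (2020) showed that for $L$-smooth losses the horizon can be replaced by $1+P_T+E_T$, where

$$E_T=\min\{V_T,LF_T\},\qquad V_T=\sum_{t=2}^T\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2,\qquad F_T=\sum_{t=1}^Tf_t(u_t).$$

They left open how to exploit strong convexity or exp-concavity. Starting with Baby and Wang (2021), a series of papers established the rate $\widetilde O(T^{1/3}P_T^{2/3})$ for those classes. These bounds grow polynomially with $T$ even on easy problems, and the algorithms take the curvature as input. This leaves the question of *whether one algorithm can adapt optimally to non-stationarity, problem difficulty and curvature at the same time.*

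**Our results.** We give such an algorithm, called Scope (Second-order Curvature-Oblivious Path-adaptive Ensemble). It plays inside $\mathcal X$, queries one gradient per round, and needs only bounds on the gradient norm and the diameter. The table shows its guarantees, with the regularity parameters treated as constants.

| Smooth losses | Earlier bounds | Scope (Theorem 2) |
|---|---|---|
| convex | $\sqrt{(1+P_T+E_T)(1+P_T)}$ | the same |
| exp-concave | the convex bound, or $\widetilde O(d+d^{1/3}T^{1/3}P_T^{2/3})$ | $d\log(2+E_T)+d^{1/3}E_T^{1/3}P_T^{2/3}+P_T$ |
| strongly convex | the convex bound, or $\widetilde O(1+T^{1/3}P_T^{2/3})$ | $\log(2+E_T)+E_T^{1/3}P_T^{2/3}+P_T$ |

The last column hides no logarithmic or doubly logarithmic factor. Theorem 3 gives matching lower bounds for $1+P_T\lesssim E_T$, even for learners that know all the parameters. Theorem 4 extends the upper bounds to every interval.

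**Technical contributions.** All upper bounds come from one inequality for linear losses (Theorem 1). It is an optimistic, moving-comparator counterpart of the MetaGrad bound of van Erven and Koolen (2016). Its proof addresses three difficulties.

First, an optimistic second-order method naturally pays for squared errors in the direction of the gradient *change*. Exp-concavity gives curvature only in the direction of the gradient itself. We measure errors by differences of consecutive instantaneous regrets. The resulting quadratic has a Hessian determined by the gradient change, yet exp-concavity cancels its value at the comparator.

Second, a moving comparator is cheap to follow only while the learner is close to it. We confine each expert to an ellipsoid, centered at a least-squares fit to the algorithm's *own past predictions*. The distance from this center to the comparator is controlled by the path-length and by the same quadratic.

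Third, restarting a Newton-type expert costs $d\log T$. We arrange the experts in binary trees, in which a child inherits a discounted copy of its parent's ellipsoid. The amortized cost of a restart is then $O(d)$.

## 2 Related Work

### 2.1 Static Regret

Logarithmic regret for curved losses is due to Hazan et al. (2007). Srebro et al. (2010) proved small-loss bounds for smooth losses, and Chiang et al. (2012) proved gradient-variation bounds. MetaGrad adapts to unknown exp-concavity through a second-order bound. Yan et al. (2024) and Yu and Zhao (2026) attain the optimal gradient-variation rates for all three loss classes with one algorithm, treating iterated logarithms as constants. Theorem 2 recovers these rates when $P_T=0$. We use the corrected gradient of Yu and Zhao to pass from observed gradient differences to $V_T$.

### 2.2 Dynamic Regret

**Convex losses.** Zhao et al. (2024) obtained the bounds of Zhao et al. (2020) with one gradient per round. Xie et al. (2026) extended them to intervals.

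**Curved losses.** Baby and Wang (2021, 2022) discovered the rate $T^{1/3}P_T^{2/3}$. Zhang et al. (2025) reduced its dimension factor for exp-concave losses to $d$, and noted that it was unclear how to get problem-dependent bounds from the earlier analysis. Wang et al. (2026a, 2026b) reduced the factor to $d^{2/3}$ and gave dimension-free bounds for strongly convex losses.

The closest result is that of Li et al. (2026). For a known exp-concavity parameter they prove $O(d\log^2T+d^{1/3}T^{1/3}P_T^{2/3}\log^{4/3}T)$, and a lower bound that matches up to logarithms. They also cap the precision matrix of each expert and track movement through the square root of a potential. Our lower bound uses the same kind of coordinatewise squared losses as theirs.

## 3 Second-Order Dynamic Regret Bound

This section states the assumptions, describes the algorithm for linear losses, and gives its guarantee. Throughout, $C$ denotes an absolute constant that may change from line to line, and $a\lesssim b$ means $a\le Cb$. Norms are Euclidean, and $\|z\|_A^2=z^\top Az$.

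### 3.1 Assumptions

The losses are convex and differentiable. Each theorem says which of the following it uses.

**Assumption 1.** $\|\nabla f_t(x)\|\le G$ on $\mathcal X$.

**Assumption 2.** $\mathcal X$ has diameter at most $D$.

**Assumption 3.** Each $\nabla f_t$ is $L$-Lipschitz on $\mathcal X$.

**Assumption 4.** Each $f_t$ is non-negative and has an $L$-Lipschitz gradient on all of $\mathbb R^d$.

Replacing $f_t(x)$ by $f_t(Dx)/(GD)$ gives $G=D=1$. We use this normalization in the algorithm and in all proofs.

For the rest of this section the learner observes arbitrary vectors $g_t$ with $\|g_t\|\le1$. Fix $x_0\in\mathcal X$ and $g_0=0$, and put

$$\xi_t=g_t-g_{t-1},\qquad U_T=1+\sum_{t=1}^T\|\xi_t\|^2,\qquad R_T=\sum_{t=1}^T\langle g_t,x_t-u_t\rangle .$$

### 3.2 Expert-Algorithm

Experts come in two types. The type determines a quadratic $q_t$, its Hessian $2M_t$, and a dimension parameter $n$:

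$$\begin{aligned}
&\text{scalar:}&&q_t(z)=\|\xi_t\|^2\|x_t-z\|^2,&&M_t=\|\xi_t\|^2\mathbf I,&&n=1;\\
&\text{matrix:}&&q_t(z)=\big(\langle g_t,x_t-z\rangle-\langle g_{t-1},x_{t-1}-z\rangle\big)^2,&&M_t=\xi_t\xi_t^\top,&&n=d.
\end{aligned}$$

Here $x_t$ is the final prediction of the whole algorithm. For both types, $0\le q_t\le4$ on $\mathcal X$. For a learning rate $\eta\in(0,1/4]$, the *gain* of a point $z$ is

$$h_t(z)=\eta\langle g_t,x_t-z\rangle-\eta^2q_t(z).$$

Matrices are updated, with a *cap* $\beta>0$, by

$$\Phi_{t,\beta}(A)=\Big((A+M_t)^{-1}+\beta^{-1}\mathbf I-(\beta\mathbf I+M_t)^{-1}\Big)^{-1}.\tag{1}$$

This is the anti-windup Kalman recursion of Stenlund and Gustafsson (2002), and $\beta\mathbf I$ is a fixed point. For the scalar type, all matrices will be multiples of $\mathbf I$.

An expert has a type, a rate $\eta$, a cap $\beta$, an initial point $\hat z\in\mathcal X$ and an initial matrix $0\prec H\preceq\beta\mathbf I$. Before round $t$ it receives a nonempty closed convex region $Z_t\subseteq\mathcal X$. It predicts $z_t$ and then updates:

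$$\begin{aligned}
z_t&=\arg\min_{z\in Z_t}\ \langle g_{t-1},z\rangle+\eta\|z-\hat z_t\|_{H_t}^2,\\
\hat z_{t+1}&=\arg\min_{z\in Z_t}\ \langle g_t,z\rangle+\eta q_t(z)+\eta\|z-\hat z_t\|_{H_t}^2,\qquad H_{t+1}=\Phi_{t,\beta}(H_t).
\end{aligned}\tag{2}$$

Experts are scheduled by the clock $\tau_t=1+\frac14\sum_{s<t}\|\xi_s\|^2$. A *window* is an interval $[a,b)$ with integer endpoints, and it is *open* in round $t$ if it contains $\tau_t$. The clock advances by at most $1$ per round, so it never skips a window.

**Flat experts.** For $m\ge0$, the window $[4^m,4^{m+1})$ runs one scalar expert for each $\eta\in\{2^{-2},\dots,2^{-m-2}\}$, with $\beta=\eta^{-2}$, $H=\beta\mathbf I$ and $Z_t=\mathcal X$.

**Tree experts.** For each type and each $\eta\in\{2^{-2},2^{-3},\dots\}$, let

$$\beta_j=2^j/n,\qquad j_0=\lceil\log_2(n^2/\eta^2)\rceil .$$

A *node of height $j$* is a window of length $2^j$. If $j\ge1$, its two halves are its children. We tile $[2^{j_0},\infty)$ by consecutive *roots* of heights $j_0+1,\ j_0+2,\ j_0+4,\ j_0+8,\dots$, and call this sequence of trees a *chain*.

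An open node of height $j$ maintains a center and a matrix:

$$c_{t+1}=\arg\min_{z\in\mathcal X}\ q_t(z)+\|z-c_t\|_{A_t}^2,\qquad A_{t+1}=\Phi_{t,\beta_j}(A_t).\tag{3}$$

A root starts from any point of $\mathcal X$ and the matrix $\beta_{j_0}\mathbf I$. Any other node starts from its parent's current center and $1/16$ of its parent's current matrix.

A node of height $j$ with initial state $(c,A)$ runs experts $k=0,\dots,j$. They use the chain's type and rate, and the cap $\beta_j$. Expert $k$ starts from $(c,4^{-k}A)$ and uses the regions

$$Z_t=\{z\in\mathcal X:\ \|z-c_t\|_{A_t}\le2^k\sqrt n/\eta\}.$$

### 3.3 Meta-Algorithm

Every active expert $e$ holds a weight $w_e$. Weights are assigned by three rules, the last two of which are a form of context-tree weighting (Willems et al., 1995).

1. Each flat expert, and the first root of each chain, receives a fresh weight $1/\eta$ when it opens.
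2. A node that opens with weight $w$ gives $2^{-k-2}w$ to its expert $k$, and $w/2$ to its first child if it has one. The remainder is discarded.
3. When a first child closes, its sibling receives the total weight held by its experts and those of its descendants. A closing root passes its total weight to the next root in the same way.

The prediction follows the optimistic rule of Wei et al. (2016):

$$x_t=\sum_ep_ez_{t,e},\qquad p_e\propto\eta_ew_e\exp(\eta_e\mu_e),\qquad
\mu_e=\begin{cases}\langle g_{t-1},x_t-z_{t,e}\rangle&\text{scalar type},\\ \langle g_{t-1},x_{t-1}-z_{t,e}\rangle&\text{matrix type}.\end{cases}\tag{4}$$

After observing $g_t$, we multiply each $w_e$ by $\exp(h_t(z_{t,e}))$, using that expert's type and rate. The second form of $\mu_e$ also appears in Yu and Zhao (2026), who use it for their convex expert and give their curved experts zero meta-level optimism.

The rule (4) is implicit only through the scalar $s=\langle g_{t-1},x_t\rangle$. The derivative of $s\mapsto\sum_ep_e(s)\langle g_{t-1},z_{t,e}\rangle$ is the covariance of two variables whose ranges have lengths at most $1/4$ and $1$. This map is therefore a contraction with factor $1/16$, and iteration finds its unique fixed point. We treat this equation and the convex subproblems as solved exactly.

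### 3.4 Regret Guarantees

**Theorem 1.** *Suppose $\|g_t\|\le1$ and $\mathcal X$ has diameter at most $1$. For every $T$ and all $u_1,\dots,u_T\in\mathcal X$,*

$$R_T\lesssim\sqrt{U_T(1+P_T)}+P_T.\tag{5}$$

*Moreover, for both types and all $\eta\in(0,1/4]$ simultaneously,*

$$R_T\le2\eta\sum_{t=1}^Tq_t(u_t)+C\left[\frac n\eta\ln\Big(2+\frac{\eta^2U_T}{n^2}\Big)+\Big(\frac{nU_TP_T^2}{\eta}\Big)^{1/3}+P_T\right].\tag{6}$$

The proof is in Appendix A.

**Remark 1.** In round $t$ there are $O(\log 2\tau_t)$ open chains, each of height $O(\log2\tau_t)$. Hence $O(\log^32\tau_t)$ experts are active, where $\tau_t\le t$. Each needs $O(d^2)$ operations for (1), and two convex quadratic minimizations over the intersection of $\mathcal X$ with an ellipsoid.

## 4 Gradient-Variation and Small-Loss Bounds

Scope is the algorithm of Section 3 run on the corrected gradients of Yu and Zhao (2026). In normalized units these are

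$$g_t=\tfrac12\big(\nabla f_t(x_t)+x_t-x_{t-1}\big).\tag{7}$$

### 4.1 Best-of-Both-Worlds Bound

We describe a curved loss class by a pair $(n,\gamma)$.

- For $\alpha$-exp-concave losses, meaning that $e^{-\alpha f_t}$ is concave on $\mathcal X$, let $n=d$ and $\gamma=\min\{\alpha,1/(GD)\}$.
- For $\lambda$-strongly convex losses, let $n=1$ and $\gamma=\min\{\lambda/G^2,1/(GD)\}$.

The rate of the class is

$$\Psi(E,P)=\min\left\{\sqrt{ED(D+P)},\ \ \frac n\gamma\ln\Big(2+\frac{\gamma^2D^2E}{n^2}\Big)+\Big(\frac{nEP^2}{\gamma}\Big)^{1/3}\right\}.$$

For losses that are only convex, $\Psi(E,P)=\sqrt{ED(D+P)}$.

**Theorem 2.** *Scope takes only $\mathcal X$, $G$ and $D$ as input. Under Assumptions 1–3, for every $T$, every class containing $f_1,\dots,f_T$, and all $u_1,\dots,u_T\in\mathcal X$, it satisfies*

$$\mathrm{Reg}_T\lesssim\Psi(E,P_T)+\frac{(G+LD)^2}{G}(D+P_T)\tag{8}$$

*with $E=V_T$. If Assumption 4 also holds, then (8) holds with $E=\min\{V_T,LF_T\}$. Under Assumptions 1 and 2 alone, $\mathrm{Reg}_T\lesssim\Psi(G^2T,P_T)$.*

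**Remark 2.** The proof in Appendix B also covers noisy losses. Under Assumptions 1 and 2, for any $L$-smooth functions $\bar f_t$ with gradient variation $\bar V_T$, the bound (8) holds with

$$E=\bar V_T+\sum_{t=1}^T\|\nabla f_t(x_t)-\nabla\bar f_t(x_t)\|^2.$$

In the stochastically extended adversarial model of Sachs et al. (2022), take $\bar f_t$ to be the conditional mean of $f_t$. Since $\Psi$ is concave in $E$, the expected regret obeys (8) with $E$ equal to the expected variation of the means plus the total gradient variance.

### 4.2 Lower Bound

**Theorem 3.** *Let $\mathcal X$ be the ball of diameter $D$ in $\mathbb R^n$. Let $0<\gamma\le1/(GD)$, $L=\gamma G^2$ and*

$$4G^2(1+P/D)\le E\le4G^2T.$$

*For every algorithm, possibly randomized and with full information, there are $\gamma$-exp-concave losses satisfying Assumptions 1–4, and comparators, such that*

$$P_T\le P,\qquad\max\{V_T,LF_T\}\le E,\qquad\mathbb E\,\mathrm{Reg}_T\gtrsim\Psi(E,P).$$

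*For $n=1$ the losses are $\gamma G^2$-strongly convex.*

The proof is in Appendix C. Taking $\gamma$ small gives the convex rate. For the parameters in Theorem 3, the second term of (8) is $O(\Psi(E,P))$, so the two theorems match up to an absolute constant. For larger $L$, the gradient-variation bounds match up to the factor $(1+LD/G)^2$. We make no optimality claim when $P\gg DE/G^2$.

### 4.3 Changing Curvature

For $r\ge2$, let $2^{v(r)}$ be the largest power of two dividing $r$. In addition to the original experts, start a copy of the whole construction in round $r$ and keep it for $2^{v(r)}$ rounds. This is a standard schedule in the style of Hazan and Seshadhri (2009). Each copy has its own clock, and its fresh weights are multiplied by $r^{-2}$. All copies share the prediction (4) and the vector (7). The cost per round grows by a factor $O(\log 2t)$.

**Theorem 4.** *The extended algorithm still satisfies Theorem 2. Fix any interval of rounds $[a,b]$ and any comparators on it. Let $E$ and $P$ be the quantities of Theorem 2 computed on that interval, under the same assumptions. Put $\ell=\log_2(2b)$ and $\Delta=(G+LD)^2(\ell^3D+P)/G$. Then*

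$$\mathrm{Reg}_{[a,b]}\lesssim\sqrt{ED(\ell^3D+P)}+\Delta .$$

*If the losses on $[a,b]$ belong to the class $(n,\gamma)$, then also*

$$\mathrm{Reg}_{[a,b]}\lesssim\frac{n\ell^2}{\gamma}+\Big(\frac{nEP^2}{\gamma}\Big)^{1/3}+\Delta .$$

The proof is in Appendix D. We have not optimized the powers of $\ell$.

### 4.4 Significance of the Bounds

Fix $d$, and suppose $E_T=T^a$ and $P_T=T^b$ with $0\le b<a<1$. For curved losses, the earlier bounds have exponents $(a+b)/2$ and $(1+2b)/3$. Theorem 2 gives $(a+2b)/3$, which is strictly smaller than both throughout this range.

**Instance.** Consider least-squares regression with bounded data. Suppose the labels are generated exactly by parameters with $P_T=O(1)$, except in $\sqrt T$ rounds where they are corrupted. Then $F_T=O(\sqrt T)$. The earlier bounds are $O(T^{1/4})$ and $\widetilde O(T^{1/3})$, whereas Scope has regret $O(T^{1/6})$.

## 5 Conclusion

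Smoothness and curvature improve dynamic regret in compatible ways: the first replaces the horizon by a problem-dependent quantity, and the second improves the exponents. One algorithm achieves both without being told the loss class or its curvature, and it is optimal up to constants in the range of Theorem 3. The best dependence on $L$ in the additive term of (8) is not determined here. Nor do we know whether fewer than $\log^3t$ experts suffice.

## A Proof of Second-Order Bound

Fix $T$ and the comparators. We identify a window with the rounds $t\le T$ in which it is open, and ignore windows that have no such round. For consecutive rounds $I=\{t_0,\dots,t_1\}$, write

$$R_I=\sum_{t\in I}\langle g_t,x_t-u_t\rangle,\quad Q_I=\sum_{t\in I}q_t(u_t),\quad W_I=\sum_{t\in I}\|\xi_t\|^2,\quad P_I=\sum_{t=t_0}^{t_1-1}\|u_{t+1}-u_t\|.$$

A window of length $l$ has $W_I\le4(l+1)\le8l$.

Define $\operatorname{ld}A=(n/d)\ln\det A$, so that $\operatorname{ld}(cA)=\operatorname{ld}A+n\ln c$. For both types, with $y=\xi_t^\top A^{-1}\xi_t$,

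$$\|\xi_t\|^2_{(A+M_t)^{-1}}=\frac y{1+y}\le\ln(1+y)=\operatorname{ld}(A+M_t)-\operatorname{ld}A.\tag{9}$$

For the scalar type this uses that $A$ is a multiple of $\mathbf I$.

### A.1 Analysis of Expert-Algorithm

**Lemma 1.** *In the semidefinite order, $\Phi_{t,\beta}(A)$ is nondecreasing in $A$ and in $\beta$. If $0\prec A\preceq\beta\mathbf I$, then $A'=\Phi_{t,\beta}(A)$ satisfies*

$$A'\preceq\beta\mathbf I,\qquad A'\preceq A+M_t,\qquad\operatorname{ld}(A+M_t)-\operatorname{ld}A'\le\|\xi_t\|^2/\beta .$$

*Proof.* The matrix $N=\beta^{-1}\mathbf I-(\beta\mathbf I+M_t)^{-1}$ has the eigenvectors of $M_t$. An eigenvalue $m$ of $M_t$ gives the eigenvalue $m/(\beta(\beta+m))$ of $N$. So $N$ is positive semidefinite and nonincreasing in $\beta$. Since inversion reverses the order, we get the monotonicity claims and $A'\preceq A+M_t$. Also $A'\preceq\Phi_{t,\beta}(\beta\mathbf I)=\beta\mathbf I$.

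Finally, $\operatorname{ld}(A+M_t)-\operatorname{ld}A'=\operatorname{ld}(\mathbf I+N^{1/2}(A+M_t)N^{1/2})$ is nondecreasing in $A$. By (9), its value at $A=\beta\mathbf I$ is $\ln(1+\|\xi_t\|^2/\beta)$. ∎

**Lemma 2.** *Suppose an expert runs on $I$ and $u_t\in Z_t$ for all $t\in I$. Then*

$$\sum_{t\in I}\big(h_t(u_t)-h_t(z_t)\big)\le\eta^2\|u_{t_0}-\hat z_{t_0}\|^2_{H_{t_0}}+\operatorname{ld}H_{t_1+1}-\operatorname{ld}H_{t_0}+\frac{W_I}\beta+\eta^2\Omega,$$

*where $\Omega\le2\beta P_I$. If every $Z_t$ has $H_t$-diameter at most $2r$ for some $r\ge1$, then also $\Omega\le6r\sqrt\beta P_I+\beta P_I^2$.*

*Proof.* Let $\phi$ be the second objective in (2). It is quadratic with Hessian $2\eta\tilde H$, where $\tilde H=H_t+M_t$. Optimality of $\hat z_{t+1}$ gives

$$\phi(u_t)\ge\phi(\hat z_{t+1})+\eta\|u_t-\hat z_{t+1}\|_{\tilde H}^2.$$

At $z_t$, the gradient of $\phi$ equals that of the first objective plus $v=\xi_t+\eta\nabla q_t(z_t)$. With $\delta=\hat z_{t+1}-z_t$, optimality of $z_t$ gives

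$$\phi(\hat z_{t+1})-\phi(z_t)\ge\langle v,\delta\rangle+\eta\|\delta\|_{\tilde H}^2\ge-\|v\|^2_{\tilde H^{-1}}/(4\eta).$$

For the matrix type, $v=\theta\xi_t$ with $|\theta|\le1+4\eta\le2$. For the scalar type, $\|v\|\le\|\xi_t\|+2\eta\|\xi_t\|^2\le2\|\xi_t\|$. In both cases $\|v\|_{\tilde H^{-1}}\le2\|\xi_t\|_{\tilde H^{-1}}$.

Up to an additive constant, $\eta\phi(z)=-h_t(z)+\eta^2\|z-\hat z_t\|_{H_t}^2$. Combining the two displays with (9) and Lemma 1 therefore yields

$$h_t(u_t)-h_t(z_t)\le\eta^2\|u_t-\hat z_t\|^2_{H_t}-\eta^2\|u_t-\hat z_{t+1}\|^2_{H_{t+1}}+\operatorname{ld}H_{t+1}-\operatorname{ld}H_t+\frac{\|\xi_t\|^2}\beta .$$

Summing over $I$ proves the inequality with

$$\Omega=\sum_{t=t_0}^{t_1-1}\Big(\|u_{t+1}-\hat z_{t+1}\|^2_{H_{t+1}}-\|u_t-\hat z_{t+1}\|^2_{H_{t+1}}\Big).$$

Put $\epsilon_t=\|u_{t+1}-u_t\|$. Each summand is at most $2\beta\epsilon_t$, since $H_{t+1}\preceq\beta\mathbf I$ and $\mathcal X$ has diameter at most $1$. Under the extra hypothesis,

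$$\|u_t-\hat z_{t+1}\|^2_{H_{t+1}}\le\|u_t-\hat z_{t+1}\|^2_{H_t+M_t}\le4r^2+4\le9r^2.$$

So each summand is also at most $6r\sqrt\beta\epsilon_t+\beta\epsilon_t^2$. ∎

### A.2 Analysis of Meta-Algorithm

**Lemma 3.** *After the update in round $t$, the total weight is at most $20\sqrt{\tau_t}$.*

*Proof.* Let $r_e=\langle g_t,x_t-z_{t,e}\rangle$. For both types, $(r_e-\mu_e)^2\le q_t(z_{t,e})\le4$, so $|\eta_e(r_e-\mu_e)|\le1/2$. We use $\exp(y-y^2)\le1+y$ for $y\ge-1/2$, and then $(1-y)\exp(y)\le1$:

$$\exp(h_t(z_{t,e}))\le\exp(\eta_e\mu_e)(1+\eta_er_e-\eta_e\mu_e)\le1+\eta_e\exp(\eta_e\mu_e)r_e .$$

By (4), $\sum_ew_e\eta_e\exp(\eta_e\mu_e)r_e=0$. Hence the update does not increase the total weight, and neither do the transfers.

It remains to count fresh weight. The flat windows with $4^m\le\tau_t$ have received at most $\sum_m2^{m+3}\le16\sqrt{\tau_t}$. An open chain has $1/\eta\le\sqrt{\tau_t}$, so the chains of each type have received at most $2\sqrt{\tau_t}$. ∎

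*Proof of (5).* On the window $I=[4^m,4^{m+1})$, consider the flat expert with $\eta=2^{i-m-2}$, where $0\le i\le m$. Its initial weight is $1/\eta$, so Lemma 3 bounds its total gain by $\ln(10\cdot2^i)$. Its matrix is constant, and $Q_I\le W_I\le24\cdot4^m$. Lemma 2 gives

$$\eta R_I\le\ln(10\cdot2^i)+1+2\eta^2W_I+2P_I,\qquad\text{so}\qquad R_I\lesssim2^m(2^i+2^{-i}P_I).$$

Taking the largest $i\le m$ with $4^i\le1+P_I$, we get $R_I\lesssim2^m\sqrt{1+P_I}+P_I$. Summing over $m$,

$$R_T\lesssim\sqrt{\tau_T(1+P_T)}+P_T.\tag{10}$$

Since $\tau_T\le U_T$, this proves (5). ∎

### A.3 Analysis of One Tree

Fix a chain. The *final weight* of a node $I$ is the total weight held by its experts and those of its descendants, just after the update in its last round $t_1\le T$. Let $\Gamma_I$ be the logarithm of the ratio of its final weight to its opening weight. The weight rules give

$$\Gamma_I\ge\sum_{I'\text{ child of }I}\Gamma_{I'}-\ln2\quad(\text{height}\ge1),\qquad
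\Gamma_I\ge\sum_{t\in I}h_t(z_t)-(k+2)\ln2,\tag{11}$$

where $z_t$ are the predictions of the node's expert $k$, for any $k$.

**Lemma 4.** *Let $J$ be a root of height $j_1$, and put $\tilde W_J=W_J+2^{j_0}$. Then*

$$\Gamma_J\ge\eta R_J-2\eta^2Q_J-C\Big(n(j_1-j_0)+(n\eta^2\tilde W_JP_J^2)^{1/3}+\eta P_J\Big).$$

*Proof.* Fix $j_*\in\{0,\dots,j_1\}$, to be chosen at the end, and set

$$K=1+\tilde W_J2^{-j_*}+\eta P_J2^{j_*/2}/n .$$

**Step 1: an adaptive partition.** We use a splitting rule of the kind introduced by Birman and Solomjak (1967). Starting from $J$, split a node $I$ of height $j\ge1$ if $j>j_*$ or $\eta P_I2^{j/2}>n$. Call the resulting tree $\mathcal T$. Its leaves partition the rounds of $J$ and have height at most $j_*$.

Let $N_j$ be the number of nodes of $\mathcal T$ of height $j$. During $J$, the clock stays within $1+W_J/4\le\tilde W_J$ of the left endpoint of $J$. Hence $N_j\le1+\tilde W_J2^{-j}$. For $j<j_*$, each parent was split by the path condition, so $N_j\le2\eta P_J2^{(j+1)/2}/n$. Thus

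$$N_j\le K\quad(j\ge j_*),\qquad N_j\le3K\,2^{-(j_*-j)/2}\quad(j<j_*).\tag{12}$$

Moreover, $\sum_{j\ge j_*}N_j\le j_1-j_*+1+2K$ and $j_0-j_*\le2^{j_0-j_*}\le K$. Therefore

$$|\mathcal T|\lesssim j_1-j_0+K.\tag{13}$$

**Step 2: the centers stay close to the comparators.** For a node $I$ of height $j$ with state $(c_t,A_t)$, put $\rho_t=\|u_t-c_t\|_{A_t}$ and $\rho_I=\max_{t\in I}\rho_t$. The objective in (3) is non-negative and has Hessian $2(A_t+M_t)$. Optimality of $c_{t+1}$ gives

$$\|u_t-c_{t+1}\|^2_{A_t+M_t}\le\rho_t^2+q_t(u_t).$$

By Lemma 1, $\rho_{t+1}\le\sqrt{\rho_t^2+q_t(u_t)}+\sqrt{\beta_j}\|u_{t+1}-u_t\|$. For non-negative numbers, $\sqrt{(a+b)^2+q}\le\sqrt{a^2+q}+b$. Induction then yields

$$\rho_I\le\rho_{t_0}+\sqrt{Q_I}+\sqrt{\beta_j}P_I .$$

For the root, $\rho_{t_0}\le\sqrt{\beta_{j_0}}\le\sqrt{2n}/\eta$. For any other node, $\rho_{t_0}\le\rho_{\mathrm{parent}}/4$, because the inherited matrix is divided by $16$.

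Let $a_j$ be the sum of $\rho_I$ over the nodes of $\mathcal T$ of height $j$, and let $b_j=\sqrt{N_jQ_J}+2^{j/2}P_J/\sqrt n$. Nodes of equal height are disjoint, and each node has at most two children. By Cauchy–Schwarz,

$$a_{j_1}\le\sqrt{2n}/\eta+b_{j_1},\qquad a_j\le\tfrac12a_{j+1}+b_j\quad(j<j_1).$$

Unrolling this recursion,

$$\sum_{j\le j_*}a_j\le\frac{2\sqrt{2n}}\eta+2\sum_{j=0}^{j_1}2^{-\max\{j-j_*,0\}}b_j .$$

By (12) and the definition of $K$, the $j$-th term of the last sum is at most $2^{-|j-j_*|/4}(\sqrt{3KQ_J}+\sqrt nK/\eta)$. Consequently

$$\eta\sqrt n\sum_{I\text{ leaf}}\rho_I\lesssim nK+\eta\sqrt{nKQ_J}.\tag{14}$$

**Step 3: the log-determinants telescope.** Let $\Lambda_I=\operatorname{ld}A_{t_1+1}-\operatorname{ld}A_{t_0}$, computed with the matrices of node $I$. A child starts at $1/16$ of its parent's matrix and has a smaller cap. By Lemma 1, its matrix stays below its parent's. Hence

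$$\sum_{I'\text{ child of }I}\Lambda_{I'}\le\Lambda_I+2n\ln16.$$

For the root, the cap gives $\Lambda_J\le n(j_1-j_0)\ln2$. Together with (13),

$$\sum_{I\text{ leaf}}\Lambda_I\lesssim n(j_1-j_0+K).\tag{15}$$

**Step 4: one leaf.** Let $I$ be a leaf of height $j$. Take the smallest $k\ge0$ for which $r=2^k\sqrt n/\eta$ is at least $\rho_I$. Since $\rho_I\le\sqrt{\beta_j}\le2^{j/2}$, we have $k\le j$, so this expert exists. Its regions contain the comparators, and

$$n2^k\le n+2\eta\sqrt n\rho_I.\tag{16}$$

Lemma 1 gives $H_t\preceq A_t$ throughout, so $Z_t$ has $H_t$-diameter at most $2r$. The terms of Lemma 2 satisfy

$$\eta^2\|u_{t_0}-\hat z_{t_0}\|^2_{H_{t_0}}\le\eta^24^{-k}\rho_I^2\le n,\qquad
\operatorname{ld}H_{t_1+1}-\operatorname{ld}H_{t_0}\le\Lambda_I+nk\ln4,\qquad
W_I/\beta_j\le8n .$$

If $\eta P_I2^{j/2}\le n$, then $\eta\sqrt{\beta_j}P_I\le\sqrt n$, and so $\eta^2\Omega\le6n2^k+n$. Otherwise $j=0$, because $I$ was not split, and $\eta^2\Omega\le2\eta^2P_I/n\le\eta P_I$. In either case, (11) gives

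$$\Gamma_I\ge\eta R_I-\eta^2Q_I-\Lambda_I-\eta P_I-Cn2^k .$$

**Step 5: summation and choice of $j_*$.** By (11), $\Gamma_J\ge\sum_{I\text{ leaf}}\Gamma_I-|\mathcal T|\ln2$. Using (13)–(16) and $\eta P_J\le nK$,

$$\begin{aligned}\Gamma_J&\ge\eta R_J-\eta^2Q_J-C\Big(n(j_1-j_0)+nK+\eta\sqrt{nKQ_J}\Big)\\
&\ge\eta R_J-2\eta^2Q_J-C'n(j_1-j_0+K),\end{aligned}$$

where the second step is the AM–GM inequality.

Let $y=(n\tilde W_J/(\eta P_J))^{2/3}$, with $y=\infty$ if $P_J=0$, and let $\Theta=(n\eta^2\tilde W_JP_J^2)^{1/3}$.

- If $y<1$, take $j_*=0$. Then $nK\le n+2\eta P_J$.
- If $y\ge1$, take the largest $j_*\le j_1$ with $2^{j_*}\le y$. Then $\eta P_J2^{j_*/2}\le\Theta$. The term $n\tilde W_J2^{-j_*}$ is at most $2\Theta$ if $j_*<j_1$, and at most $9n$ if $j_*=j_1$.

In both cases $nK\lesssim n+\Theta+\eta P_J$. Since $j_1-j_0\ge1$, the lemma follows. ∎

### A.4 Proof of Theorem 1

It remains to prove (6). Rounding $\eta$ down to a power of two changes only the constant, so we may assume that $\eta$ is the rate of a chain. Write $U=U_T$, $P=P_T$ and $\kappa=\ln(2+\eta^2U/n^2)$.

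**Before the chain opens.** Apply (10) to the rounds with $\tau_t<2^{j_0}$. The last clock value $\tau$ among them is at most $\min\{U,2n^2/\eta^2\}$. Since $\sqrt{1+P}\lesssim1+P^{2/3}$, their regret is at most a constant times

$$\sqrt\tau+\tau^{1/6}\tau^{1/3}P^{2/3}+P\lesssim\frac n\eta+\Big(\frac{nUP^2}\eta\Big)^{1/3}+P .$$

**After the chain opens.** Suppose it has opened $p+1\ge1$ roots by round $T$. Weight passes from each root to the next, so Lemma 3 gives

$$\sum_J\Gamma_J\le\ln(20\eta\sqrt U)\le\ln(20n)+\kappa/2\lesssim n\kappa .$$

We have $\sum_J(j_1-j_0)<2^{p+1}$. If $p\ge1$, the root of height $j_0+2^{p-1}$ has closed, so $2^{p-1}\le\log_2(\eta^2U/n^2)$. Hence $\sum_J(j_1-j_0)\lesssim\kappa$ in all cases.

Also $(p+1)2^{j_0}\le\tau_T\le U$, so $\sum_J\tilde W_J\le2U$. Hölder's inequality gives $\sum_J(\tilde W_JP_J^2)^{1/3}\le(2UP^2)^{1/3}$.

Summing Lemma 4 over the roots, dividing by $\eta$, and adding the earlier rounds proves (6). ∎

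## B Proof of Best-of-Both-Worlds Bound

We prove Theorem 2 and Remark 2. Normalization replaces $(L,\gamma,E,P_T)$ by $(LD/G,\ \gamma GD,\ E/G^2,\ P_T/D)$. It divides both sides of (8) by $GD$. So assume $G=D=1$ and $\gamma\le1$, and drop the subscript $T$. Define

$$B=\sum_t\big(f_t(u_t)-f_t(x_t)-\langle\nabla f_t(x_t),u_t-x_t\rangle\big)\ge0,\qquad S=\sum_t\|x_t-x_{t-1}\|^2,\qquad Q=\sum_tq_t(u_t).$$

**Linearization.** This step is that of Yu and Zhao (2026). We have

$$2\langle x_t-x_{t-1},x_t-u_t\rangle=\|x_t-x_{t-1}\|^2+\|x_t-u_t\|^2-\|x_{t-1}-u_t\|^2.$$

Since $\|x_t-u_t\|^2-\|x_t-u_{t+1}\|^2\ge-2\|u_{t+1}-u_t\|$, the sum over $t$ is at least $S-1-2P$. By (7),

$$\mathrm{Reg}+B+S/2\le2R+P+1/2.\tag{17}$$

**Curvature cancels the quadratic term.** For strongly convex losses use the scalar type. Then $Q\le4\sum_t\|x_t-u_t\|^2\le8B/\gamma$.

For exp-concave losses use the matrix type, and let $r_t=\langle\nabla f_t(x_t),x_t-u_t\rangle$. The function $e^{-\gamma f_t}$ is concave, so $e^{-\gamma f_t(u_t)}\le e^{-\gamma f_t(x_t)}(1+\gamma r_t)$. Since $\ln(1+y)\le y-y^2/4$ on $(-1,1]$, we get $B\ge\frac\gamma4\sum_tr_t^2$.

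Put $\tilde r_t=\langle g_t,x_t-u_t\rangle$. By (7), $\tilde r_t^2\le\frac12r_t^2+\frac12\|x_t-x_{t-1}\|^2$. For $t\ge2$,

$$q_t(u_t)=\big(\tilde r_t-\tilde r_{t-1}+\langle g_{t-1},u_t-u_{t-1}\rangle\big)^2\le3\tilde r_t^2+3\tilde r_{t-1}^2+3\|u_t-u_{t-1}\| .$$

Also $q_1(u_1)\le4$. Thus, for both curved classes,

$$Q\le12B/\gamma+3S+3P+4.$$

Take $\eta=\gamma/48$, so that $4\eta Q\le B+S/4+P/4+1/3$. Substituting (6) into (17), and separately substituting (5), we obtain for all three classes

$$Y:=\mathrm{Reg}+S/4\lesssim\Psi(U,P)+1+P.\tag{18}$$

No smoothness has been used so far. Since $U\le5T$ and $1+P\lesssim\Psi(T,P)$ for $P\le T-1$, the last claim of Theorem 2 follows.

**Smoothness bounds $U$.** For $t\ge2$, the vector $2\xi_t$ is the sum of the four vectors

$$\nabla f_t(x_t)-\nabla f_{t-1}(x_t),\qquad\nabla f_{t-1}(x_t)-\nabla f_{t-1}(x_{t-1}),\qquad x_t-x_{t-1},\qquad x_{t-2}-x_{t-1}.$$

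So $\|\xi_t\|^2$ is at most the sum of their squared norms. Also $\|\xi_1\|^2\le4$. Under Assumption 3 this gives

$$U\le5+V_T+(L^2+2)S.$$

Under Assumption 4, $0\le f_t(x-\nabla f_t(x)/L)\le f_t(x)-\|\nabla f_t(x)\|^2/(2L)$. Replacing the first two vectors by $\nabla f_t(x_t)$ and $-\nabla f_{t-1}(x_{t-1})$ then gives

$$U\le5+4L(F_T+\mathrm{Reg})+2S.$$

In the setting of Remark 2, use $\bar f_t$ in the first two vectors and add the two noise terms. This gives $U\lesssim1+E+(1+L)^2S$.

We may assume $\mathrm{Reg}\ge0$. Then $\mathrm{Reg}\le Y$ and $S\le4Y$, so in every case

$$U\lesssim1+E+(1+L)^2Y.$$

There are two possibilities.

- If $(1+L)^2Y>1+E$, then $U\lesssim(1+L)^2Y$. The first branch of $\Psi$ in (18) gives $Y\lesssim(1+L)\sqrt{Y(1+P)}+1+P$. Hence $Y\lesssim(1+L)^2(1+P)$.
- Otherwise $U\lesssim1+E$. Using $\gamma/n\le1$ and $(nP^2/\gamma)^{1/3}\le n/\gamma+P$, we get $\Psi(U,P)\lesssim\Psi(E,P)+1+P$.

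In both cases (8) follows. ∎

## C Proof of Lower Bound

We prove Theorem 3 with $G=D=1$, so that $\mathcal X$ is the ball of radius $1/2$ about the origin and $L=\gamma\le1$. Let $N=\lfloor E/4\rfloor$. Then $P<N\le T$ and $N\ge E/8$, so it suffices to force regret of order $\Psi(N,P)$.

For at most $N$ rounds we use losses of the form

$$f_t(x)=\frac\gamma2\Big(x^{(i_t)}-\frac{\sigma_t}{2\gamma}\Big)^2,\qquad\sigma_t\in\{-1,1\},$$

where $x^{(i)}$ is the $i$-th coordinate. Afterwards we freeze the comparator at its last value $u$ and use $\frac\gamma2(x^{(1)}-u^{(1)})^2$. This adds non-negative regret and no comparator loss.

These losses are non-negative and $\gamma$-smooth, and their gradients have norm at most $1$ on $\mathcal X$. They satisfy $\nabla^2f_t\succeq\gamma\nabla f_t\nabla f_t^\top$ there, so they are $\gamma$-exp-concave. Moreover $V_T\le4N\le E$ and $LF_T\le N/2\le E$. We draw the signs at random, and a lower bound on the average then yields a fixed bad sequence.

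**Moving comparators.** Let the signs be independent and uniform. The learner's expected loss in each of these rounds is then at least $f_t(0)=1/(8\gamma)$.

Fix an integer $1\le K\le N$ and $r\le1/2$. Put $b=\lfloor N/K\rfloor$, $n'=\min\{n,b\}$ and $m=\lfloor b/n'\rfloor$, so that $n'm\ge N/(4K)$. Use $K$ blocks, each of which visits each of $n'$ coordinates $m$ times. Let

$$\epsilon=\min\{r/\sqrt{n'},\ 1/(2\gamma\sqrt m)\}.$$

Within a block, set each visited coordinate of the comparator to $\epsilon$ times the sign of the sum of its $m$ signs, and set the other coordinates to zero. The comparator has norm at most $r$ and path-length at most $2r(K-1)$.

Khintchine's inequality gives $\mathbb E|\sigma_1+\dots+\sigma_m|\ge\sqrt{m/2}$. So each block and visited coordinate contribute expected regret at least

$$\frac\epsilon2\sqrt{m/2}-\frac\gamma2m\epsilon^2\ge\frac{\epsilon\sqrt m}{10}.$$

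The total is at least $\frac1{10}\min\{Kr\sqrt{n'm},\ Kn'/(2\gamma)\}$. If $n'<n$, then $m=1$ and the first entry is the smaller. Hence in all cases

$$\mathbb E\,\mathrm{Reg}_T\ge\tfrac1{20}\min\{r\sqrt{KN},\ Kn/\gamma\}.$$

The choice $K=1$, $r=1/2$ forces regret of order

$$A_0=\min\{\sqrt N,\ n/\gamma\}.$$

For $P>0$, let $y=\max\{P,(\gamma^2NP^2/n^2)^{1/3}\}$, which is at most $N$. The choice $K=\lceil y\rceil$, $r=P/(2y)$ has path-length at most $P$. It forces regret of order

$$A_1=\min\{\sqrt{NP},\ (nNP^2/\gamma)^{1/3}\}.$$

**A fixed comparator.** Put $\theta=\gamma\sqrt N/n$, and suppose $\theta>1$. Visit each coordinate $m=\lfloor N/n\rfloor\ge N/(2n)$ times. Let $a=\gamma/(2\sqrt n)$, and draw $\nu_1,\dots,\nu_n$ independently with density $a^{-1}\cos^2(\pi\nu/(2a))$ on $[-a,a]$. Given these, the signs are independent, with mean $\nu_i$ for coordinate $i$. The comparator is $u=\nu/(2\gamma)\in\mathcal X$.

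A round that visits coordinate $i$ has expected regret $\mathbb E(2\gamma x_t^{(i)}-\nu_i)^2/(8\gamma)$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error of any estimator from below by $1/(\mathcal I_{\rm data}+\mathcal I_{\rm prior})$. Here $\mathcal I_{\rm data}$ is the average Fisher information of the data, and $\mathcal I_{\rm prior}$ is that of the prior. After $s$ signs, $\mathcal I_{\rm data}\le4s/3$ and $\mathcal I_{\rm prior}=\pi^2/a^2$. Therefore

$$\mathbb E\,\mathrm{Reg}_T\ge\frac n{8\gamma}\sum_{s=0}^{m-1}\frac1{4s/3+\pi^2/a^2}\ge\frac{3n}{32\gamma}\ln\Big(1+\frac{\theta^2}{6\pi^2}\Big)\gtrsim A_2:=\frac n\gamma\ln(2+\theta^2).$$

**Combination.** The second entry of $A_1$ equals $\sqrt NP^{2/3}\theta^{-1/3}$. For $P>0$, it is at most the first entry exactly when $P\le\theta^2$.

- If $P\ge\max\{1,\theta^2\}$, then $A_1=\sqrt{NP}\gtrsim\Psi(N,P)$.
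- If $\theta\le1$ and $P<1$, then $A_0=\sqrt N\gtrsim\Psi(N,P)$.
- If $\theta>1$ and $P<\theta^2$, then $A_1+A_2\ge\Psi(N,P)$.

In each case one of the constructions forces regret of order $\Psi(N,P)$. ∎

## D Proof of Interval Bound

We prove Theorem 4. No copy's clock exceeds the original clock $\tau_t$. The proof of Lemma 3 therefore bounds the total weight by $20\sqrt{\tau_t}\sum_{r\ge1}r^{-2}\le40\sqrt{\tau_t}$. For the original experts this changes only constants, so Theorems 1 and 2 remain valid.

Now consider a copy started in round $r\le b$, and any initial segment $I$ of its lifetime that ends by round $b$. Relative to this copy's scale $r^{-2}$, the total weight is at most $40b^{5/2}$. Appendix A never uses $g_0=0$, and it uses Lemma 3 in only two places.

- The bound on a flat expert's gain increases by $O(\ell)$. This adds $O(\ell\sqrt\tau)$ to (10), where $\tau$ is the copy's clock.
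- The bound on $\sum_J\Gamma_J$ increases by $O(\ell)$.

With $U_I=1+W_I$, we obtain

$$R_I\lesssim\sqrt{U_I(\ell^2+P_I)}+P_I,\qquad R_I\le2\eta Q_I+C\Big[\frac{n\ell}\eta+\Big(\frac{nU_IP_I^2}\eta\Big)^{1/3}+P_I\Big].$$

Starting from $r=a$, repeatedly replace $r$ by $r+2^{v(r)}$, where $v(1)=0$. Since $v(r)$ strictly increases, this cuts $[a,b]$ into at most $\ell$ initial segments of copies. Let $U=1+W_{[a,b]}$, so that $\sum_IU_I\le U+\ell$. Sum the two bounds using Cauchy–Schwarz and Hölder, and use $(n\ell P^2/\eta)^{1/3}\le n\ell/\eta+P$. This gives

$$R_{[a,b]}\lesssim\sqrt{U(\ell^3+P)}+\ell^3+P,\qquad R_{[a,b]}\le2\eta Q_{[a,b]}+C\Big[\frac{n\ell^2}\eta+\Big(\frac{nUP^2}\eta\Big)^{1/3}+P\Big].$$

Appendix B treats its first round using only $q_t\le4$, $\|\xi_t\|^2\le4$ and the diameter bound. It therefore applies on $[a,b]$, with these two inequalities in place of (5) and (6). The additive term $1+P$ becomes $\ell^3+P$, which yields the two stated bounds. ∎
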